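\documentclass[a4paper, 10pt, notitlepage]{article}

\usepackage{amsthm, amsmath, amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\KL}{KL}

\title{The oracle complexity of verifying global optimality conditions for nonsmooth DC optimization problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Global optimality conditions for a DC function can be verified with a polyhedral approximation of its global
codifferential computed at finitely many sampling points. We determine how hard it is to find suitable points.
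Suppose that some unknown $N$ points prove a lower bound on the optimal value of a Lipschitz DC problem in the unit
ball of a $d$-dimensional Hilbert space. We construct a deterministic method that proves the same bound up to an error
$\varepsilon$ after $\exp(O(\Phi))$ oracle calls, where $\Phi^2 = d \ln N \cdot \ln(1 + \ln N / (d \varepsilon^2))$.
We also show that $\exp(\Omega(\Phi))$ calls are necessary, even for randomized methods and concave objective
functions. The two estimates hold for all $N$ between a fixed power of $1/\varepsilon$ and $\varepsilon^{-d}$. In
infinite dimensions they give the complexity $N^{\Theta(1/\varepsilon)}$. The same estimates apply to finding an
approximate global minimizer when $N$ points provide an adequate model of the problem, and the method extends to
problems with DC constraints without any constraint qualification.
\end{abstract}

\section{Introduction}

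Local methods for minimizing a difference of convex functions (a DC function) are widely used \cite{LeThi}, but they do
not tell how good the computed point is. This question is addressed by global optimality conditions
\cite{HiriartUrruty,Dolgopolik} and by outer approximation and branch-and-bound methods
\cite{HorstThoai,Tuy,LohneWagner,PiraniUlus}. Dolgopolik \cite{Dolgopolik} gave necessary and sufficient conditions in
terms of a \textit{global codifferential}, a pair of convex sets formed by affine minorants of the two convex
components. These conditions can be checked when the sets are polytopes, and they lead to a finite method for piecewise
affine problems \cite{Dolgopolik2}. For general problems he suggested replacing the global codifferential with a
polyhedral approximation computed at finitely many sampling points. He showed by an example that a crude approximation
can already be useful, and left the design and analysis of such methods open.

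The main difficulty is to choose the sampling points. A grid always works, but in dimension $d$ and at accuracy
$\varepsilon$ it has $\varepsilon^{-\Theta(d)}$ points, and some problems do require that many. Other problems admit a
much smaller sample that proves optimality. If such a sample exists, can a method that does not know it take advantage
of its existence?

In this article we answer this question. Let $f = g - h$, where $g$ and $h$ are $1$-Lipschitz convex functions given by
a first order oracle, and let the feasible set be a known subset of the unit ball. Denote by $T(d, \varepsilon, N)$ the
least number of oracle calls with which a single method, for all $g$ and $h$, comes within $\varepsilon$ of the best
lower bound on the optimal value that can be proved with $N$ sampling points. We show in Theorem~\ref{Thrm_Main} that
\begin{equation} \label{MainFormula}
  \ln T(d, \varepsilon, N) \asymp \sqrt{ d \, \ln N \cdot \ln\Big( 1 + \frac{\ln N}{d \varepsilon^2} \Big) }
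\end{equation}
whenever $\varepsilon$ is small and $\varepsilon^{-C_0} \le N \le \varepsilon^{-d}$. Here $C_0$ is an absolute constant
and $\asymp$ means equality up to absolute constant factors. For $\varepsilon \le 1/d$ the formula says that, on the
logarithmic scale, the cost of finding a proof of optimality is the geometric mean of the size of the shortest proof
and the size of the grid. In an infinite dimensional space, where there is no finite grid, the cost is
$N^{\Theta(1/\varepsilon)}$.

The complexity estimates for polyhedral methods of DC optimization that we are aware of are of the worst-case type. For
instance, Pirani \cite{Pirani} bounds the number of cuts in the smooth case by $O(\varepsilon^{-r/2})$, where $r$ is
the dimension of the span of the ranges of the Hessians of $g$. Comparisons with the best possible sample are known for
other problems. In Lipschitz optimization it can be matched up to logarithmic and dimension-dependent factors, provided
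the Lipschitz constant stays away from its known upper bound \cite{Bachoc,Zhao}. For locating points relative to a
planar convex body it can be matched up to a polylogarithmic factor \cite{HarPeled}. By \eqref{MainFormula}, no such
result holds for DC problems in a large fixed dimension. The geometric mean in \eqref{MainFormula} is instead
reminiscent of the known estimates for the search for resolution proofs \cite{BenSasson}.

The closest earlier result belongs to learning theory. Patel and Vempala \cite{PatelVempala} learn an intersection of
$N$ half-spaces with margin $\varepsilon$ in time $\exp(O(\sqrt{d \ln N \ln(1/\varepsilon)}))$, up to polynomial
factors. Statistical query and cryptographic lower bounds match this up to logarithmic factors in the exponent. Their
argument, which draws a few random examples and compares volumes, underlies Proposition~\ref{Prp_DeepPoint} below. We
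use it in a dual form together with dependent random choice \cite{FoxSudakov}. To obtain the sharp exponent, which
stays finite as $d \to \infty$, we replace the volume with the Wills functional of a trimmed region and replace
discretization with an entropy argument. Our lower bound is unconditional. It builds on two standard devices: hiding
random points behind a known convex body (cf.~\cite{Brieden}) and squaring inner products to turn hyperplanes into
half-spaces (cf.~\cite{Erickson}).

As is usual in the theory of oracle complexity \cite{NemirovskiYudin}, we count only oracle calls. The computations
that our method performs between the calls are expensive, and we do not claim that it is practical.

Section~\ref{Sect_Approximations} describes the approximations of global codifferentials and defines the complexity
$T$. Section~\ref{Sect_Geometry} contains three auxiliary geometric results. The method, including its version for
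constrained problems, is given in Section~\ref{Sect_Method}, and the matching lower bound is proved in
Section~\ref{Sect_LowerBound}. The letters $c, C, C_0, C_1, \ldots$ denote positive absolute constants, which we do not
try to optimize.

\section{Polyhedral approximations of global codifferentials}
\label{Sect_Approximations}

In this section we describe what a finite number of oracle calls can prove about a DC problem. Let $\mathcal{H}$ be a
real Hilbert space of dimension $d \in \{ 1, 2, \ldots, \infty \}$, let $B$ be its closed unit ball, and let
$Q \subseteq B$ be a nonempty set. We study the problem
$$
  \min_{x \in Q} f(x) = g(x) - h(x) \eqno{(\mathcal{P})}
$$
and denote $f_* = \inf_Q f$. The pair $(g, h)$ is always assumed to be \textit{admissible}, i.e. both functions are
convex and $1$-Lipschitz on $\mathcal{H}$. Other radii and Lipschitz constants reduce to this case by scaling.

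A \textit{call} of the oracle at a point $y \in B$ returns $g(y)$, $h(y)$, and some $v \in \partial g(y)$ and
$w \in \partial h(y)$. A \textit{sample} $S$ is a finite nonempty list of points $y_j \in B$ together with possible
answers $g(y_j), h(y_j), v_j, w_j$ of the oracle. A \textit{method} is a rule that chooses the next point, or stops, on
the basis of the previous answers. It knows $Q$, but not $g$ and $h$. With a sample $S$ we associate the functions
\begin{gather*}
  g_S(x) = \max_j \big( g(y_j) + \langle v_j, x - y_j \rangle \big), \qquad
  h^*_S(w) = \max_j \big( \langle w, y_j \rangle - h(y_j) \big), \\
  h_S(x) = \max_{w \in B} \big( \langle w, x \rangle - h^*_S(w) \big),
\end{gather*}
where the last maximum is attained by weak compactness. The affine functions under the first two maxima are called the
\textit{pieces} of $g_S$ and $h_S^*$. They are $1$-Lipschitz. The \textit{model} of $f$ generated by $S$ is
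\begin{equation} \label{Model}
  f_S(x) = g_S(x) - h_S(x) = \min_{w \in B} \big( g_S(x) + h^*_S(w) - \langle w, x \rangle \big).
\end{equation}

\begin{proposition} \label{Prp_Model}
Let $S$ be a sample of $(g, h)$. Then $g_S \le g$ and $h_S \ge h$. Moreover, the pair $(g_S, h_S)$ is admissible, and
$S$ is also a sample of this pair.
\end{proposition}

\begin{proof}
Both functions are finite suprema of $1$-Lipschitz affine functions, so the pair is admissible. The claims about $g_S$
follow from the subgradient inequality. If $w \in \partial h(x)$, then $w \in B$ and
$h_S^*(w) \le \langle w, x \rangle - h(x)$, whence $h_S(x) \ge h(x)$. On the other hand,
$h_S^*(w) \ge \langle w, y_j \rangle - h(y_j)$ for all $w$, so $h_S(y_j) = h(y_j)$. These two facts imply that
$w_j \in \partial h_S(y_j)$.
\end{proof}

Thus, the number
$$
  L(S) = \inf_{x \in Q} f_S(x)
$$
is the least optimal value among all problems consistent with $S$. Any method that is correct for all admissible pairs
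can assert that $f_* \ge \gamma$ only after it has collected a sample with $L(S) \ge \gamma$.

\begin{remark}
Fix a point $x_*$ and define the subsets of $\mathbb{R} \times \mathcal{H}$
\begin{align*}
  \underline{d}_S &= \co\big\{ \big( g(y_j) - g(x_*) + \langle v_j, x_* - y_j \rangle, v_j \big) \big\}_j, \\
  \overline{d}_S &= \big\{ (b, w) \bigm| w \in B, \:
  b + \langle w, y_j - x_* \rangle \ge h(x_*) - h(y_j) \:\: \forall j \big\}.
\end{align*}
The first set is the inner approximation of the global hypodifferential $\underline{d} f(x_*)$ proposed in
\cite[Sect.~3]{Dolgopolik}. The second one is an \textit{outer} approximation of the global hyperdifferential
$\overline{d} f(x_*)$. The inner approximation of $\overline{d} f(x_*)$ used in \cite{Dolgopolik} can reveal a better
point, but a proof of optimality must account for all elements of this set. One has
$$
  f_S(x_* + \Delta) - f(x_*) = \max_{(a, v) \in \underline{d}_S} (a + \langle v, \Delta \rangle)
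  + \min_{(b, w) \in \overline{d}_S} (b + \langle w, \Delta \rangle).
$$
Hence $L(S) \ge f(x_*) - \varepsilon$ iff for every $z \in \overline{d}_S$ the convex function with the affine support
set $\underline{d}_S + z$ is at least $-\varepsilon$ on $Q - x_*$. This is the criterion behind
\cite[Theorem~1]{Dolgopolik}, applied on $Q$ to the approximations.
\end{remark}

Let $L_N$ be the supremum of $L(S)$ over all samples of $(g, h)$ with at most $N$ points. No method, however well tuned
to the given pair, proves a better bound with $N$ calls. We define $T(d, \varepsilon, N)$ as the least $T$ with the
following property: for every $Q$ there is a deterministic method that, for all admissible pairs and all answers of the
oracle, makes at most $T$ calls and collects a sample $S$ with $L(S) \ge L_N - \varepsilon$. Put
$$
  \Phi = \Phi(d, \varepsilon, N) = \sqrt{ d \, \ln N \cdot \ln\Big( 1 + \frac{\ln N}{d \varepsilon^2} \Big) }.
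$$
For $d = \infty$ we read $d \ln(1 + a / d)$ as $a$ and $\varepsilon^{-d}$ as $+\infty$, so that
$\Phi = \varepsilon^{-1} \ln N$. If $0 < \varepsilon < 1$ and $1 \le N \le \varepsilon^{-d}$, then
\begin{equation} \label{PhiBounds}
  \ln N \le \Phi \le \varepsilon^{-1} \ln N.
\end{equation}
The second inequality is clear. The first one holds because $u = d^{-1} \ln N$ satisfies
$e^u - 1 \le u e^u \le u / \varepsilon^2$.

\begin{example} \label{Example_WorstCase}
Let $Q = B$ and $g = h = 0$. Then $h_S = \dist(\cdot, \co\{ y_j \})$. To prove that $f_* \ge - \varepsilon$ one must
approximate the ball by a polytope, which for $2 \le d < \infty$ and small $\varepsilon$ takes
$\varepsilon^{-\Theta(d)}$ points. If $d = \infty$, then $L(S) = -1$ for every sample.
\end{example}

We shall also consider the search for a minimizer. A short proof of the optimal value does not by itself help to find
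one, as the next example shows.

\begin{example}
Let $Q = B$, $h(x) = \| x \|$, and $g = \dist(\cdot, \co(\frac{1}{2} B \cup \{ x_* \}))$ for a unit vector $x_*$. One
call at the origin gives $L(S) = -1 = f(x_*)$. However, outside the cone $\langle y, x_* \rangle > \| y \| / 2$ one has
$f \ge - 1/2$, and the oracle can answer there as if $g = \dist(\cdot, \frac{1}{2} B)$. For a uniformly distributed
$x_*$ it takes exponentially many (in $d$) calls to enter this cone.
\end{example}

For this reason we call a sample $S$ \textit{$\varepsilon$-adequate} if $f(x) \le f_S(x) + \varepsilon$ for all
$x \in Q$ such that $f_S(x) \le f_* + \varepsilon$. In other words, the model has to be accurate only at the points
that it does not rule out.

\section{Trimmed regions and affine functions}
\label{Sect_Geometry}

Throughout this section $\mathcal{X}$ is a real Hilbert space of dimension $D \le \infty$, $R \ge 1$,
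$0 < \rho \le 1$, and $B_R \subset \mathcal{X}$ is the closed ball of radius $R$ centred at the origin. Dividing the
points by $R$ and the values of $R$-Lipschitz affine functions by $R^2$ reduces each of the three propositions below to
the case $R = 1$, with $\rho / R^2$ in place of $\rho$. We therefore prove them for $R = 1$.

The first proposition will bound the number of iterations. It equips every bounded set with a measure such that one
cannot cut off a noticeable part of this measure many times in a row. The bound does not depend on the dimension.

\begin{proposition} \label{Prp_Exhaustion}
Let $0 < \delta \le 1$ and $J = \lceil (14 R^2 / (\rho \delta))^3 \rceil$. One can assign to every nonempty set
$U \subseteq B_R$ a probability measure $\mu_U$, supported on at most $J$ points of $U$, so that the following holds.
Suppose that $U_1 \supseteq \ldots \supseteq U_{n + 1} \ne \emptyset$, and for each $i \le n$ there is an $R$-Lipschitz
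affine function $\ell_i$ with
$$
  \mu_{U_i}\{ \ell_i \ge \rho \} \ge \delta, \qquad \ell_i \le 0 \: \text{ on } U_{i + 1}.
$$
Then $n \le J$.
\end{proposition}

\begin{proof}
Put $\sigma^2 = \rho^2 / (32 \ln(16 / \delta))$. Let $\mu$ be a finitely supported probability measure on $B_1$. In a
finite dimensional subspace containing its support, let $\Gamma_x$ be the Gaussian measure with mean $x$ and covariance
$\sigma^2 \mathrm{Id}$. Define
$$
  \Gamma_{\mu} = \int \Gamma_x \, d\mu(x), \qquad I(\mu) = \int \KL(\Gamma_x \,\|\, \Gamma_{\mu}) \, d\mu(x),
$$
where $\KL$ is the Kullback--Leibler divergence. The number $I(\mu)$ does not depend on the choice of the subspace. For
any Gaussian mixture $\Gamma$ of the same form one has
\begin{equation} \label{Compensation}
  \int \KL(\Gamma_x \,\|\, \Gamma) \, d\mu(x) = I(\mu) + \KL(\Gamma_{\mu} \,\|\, \Gamma).
\end{equation}
Taking $\Gamma = \Gamma_0$ gives $0 \le I(\mu) \le 1 / (2 \sigma^2)$. Next, apply \eqref{Compensation} to two measures
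$\mu$ and $\mu'$ with $\Gamma = (\Gamma_{\mu} + \Gamma_{\mu'}) / 2$ and add the results. By Pinsker's inequality, for
every Borel set $E$ one gets
\begin{equation} \label{StrongConcavity}
  2 I\Big( \frac{\mu + \mu'}{2} \Big) \ge I(\mu) + I(\mu') + \big( \Gamma_{\mu}(E) - \Gamma_{\mu'}(E) \big)^2.
\end{equation}

Let $I^*(U)$ be the supremum of $I(\mu)$ over all finitely supported probability measures on $U$. Choose such a measure
$\pi_U$ with $I(\pi_U) \ge I^*(U) - \delta^2 / 32$. We claim that there is a measure $\mu_U$ with at most $J$ atoms in
$U$ such that
\begin{equation} \label{Sparsification}
  \pi_U\{ \ell \ge \rho / 2 \} \ge \mu_U\{ \ell \ge \rho \} - \delta / 2
\end{equation}
for all $1$-Lipschitz affine $\ell$. Let $\psi$ be equal to $0$ on $(-\infty, \rho/2]$, to $1$ on $[\rho, +\infty)$,
and affine in between. If $|\ell(0)| > 2$, then $\psi \circ \ell$ is constant on $B_1$. The remaining functions $\ell$
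have Rademacher average at most $3 / \sqrt{J}$ on any $J$ points of $B_1$. By the symmetrization and contraction
inequalities \cite[Lemma~6.3 and Theorem~4.12]{LedouxTalagrand}, the empirical measure $\mu$ of $J$ independent points
with law $\pi_U$ satisfies
$$
  \mathbb{E} \sup_{\ell} \Big| \int \psi \circ \ell \, d(\mu - \pi_U) \Big| \le \frac{24}{\rho \sqrt{J}}
  \le \frac{\delta}{2}.
$$
Hence some realization of $\mu$ satisfies \eqref{Sparsification}, and we take it as $\mu_U$.

Now fix $i \le n$, a finitely supported probability measure $\mu'$ on $U_{i + 1}$, and $E = \{ \ell_i \ge \rho / 4 \}$.
A centred normal variable with variance at most $\sigma^2$ is at least $\rho / 4$ with probability at most
$\delta / 16$. Therefore $\Gamma_{\mu'}(E) \le \delta / 16$, while for $\mu = \pi_{U_i}$ inequality
\eqref{Sparsification} gives $\Gamma_{\mu}(E) \ge \delta / 2 - \delta / 16$. From \eqref{StrongConcavity} it follows
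that
$$
  2 I^*(U_i) \ge I^*(U_i) - \delta^2 / 32 + I(\mu') + \delta^2 / 16.
$$
Thus, $I^*(U_{i + 1}) \le I^*(U_i) - \delta^2 / 32$, and
$n \le 16 / (\sigma \delta)^2 = 512 \ln(16 / \delta) / (\rho \delta)^2 \le J$.
\end{proof}

Let $\nu$ be a probability measure with bounded support in a finite dimensional subspace, and let $0 < \delta \le 1$.
The \textit{zonoid trimmed region} $Z_{\delta}(\nu)$ is the set of barycentres of all probability measures
$\nu' \le \nu / \delta$. It is convex and compact \cite{KoshevoyMosler}. Its points are good places to call the oracle:
if an affine function is noticeably positive at such a point, then it is positive on a noticeable part of $\nu$. We
shall show that a moderate number of these points suffices.

Fix numbers $p \ge 1$ and $q$ such that
\begin{equation} \label{ConditionOnQ}
  q \ge 8 p, \qquad q^2 > 8 p D \ln\Big( 1 + \frac{11 R^2 q}{D \rho} \Big).
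\end{equation}
Let $\nu$ be a finitely supported probability measure on $B_R$. An $R$-Lipschitz affine function $\ell$ is called
\textit{heavy} if $\nu\{ \ell \ge 0 \} \ge e^{-p}$.

We need the following facts about the intrinsic volumes $V_j$ of a nonempty compact convex set
$K \subset \mathbb{R}^D$, where $G$ is a standard Gaussian vector (see \cite{Hadwiger,McMullen,Vitale}):
\begin{equation} \label{Wills}
  \int_{\mathbb{R}^D} e^{-\pi \dist(u, K)^2} du = \sum_{j = 0}^D V_j(K), \quad
  V_j(K) \le \frac{V_1(K)^j}{j!}, \quad
  V_1(K) = \sqrt{2 \pi} \, \mathbb{E} \max_{z \in K} \langle z, G \rangle.
\end{equation}
The integral in \eqref{Wills} is the Wills functional of $K$.

\begin{proposition} \label{Prp_DeepPoint}
Let \eqref{ConditionOnQ} hold and $\delta = e^{-q}$. For any finitely supported probability measure $\lambda$ on the
set of heavy functions there is $z \in Z_{\delta}(\nu)$ such that
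$\lambda\{ \ell \mid \ell(z) \ge - \rho \} \ge \delta$.
\end{proposition}

\begin{proof}
The function $D \mapsto D \ln(1 + a / D)$ increases. Hence we may pass to a finite dimensional subspace containing the
support of $\nu$ and assume that $\mathcal{X} = \mathbb{R}^D$. Denote $Z = Z_{\delta}(\nu)$,
$\sigma = \rho / \sqrt{8 q}$, and
$$
  \varphi(u) = (2 \pi \sigma^2)^{-D/2} e^{- \dist(u, Z)^2 / (2 \sigma^2)}, \qquad W = \int \varphi(u) \, du.
$$
For every $z \in Z$ the density of $z + \sigma G$ is at most $\varphi$.

We first bound $W$ from above. By Jensen's inequality, for all $z \in Z$ and $\tau > 0$ one has
$e^{\tau \langle z, G \rangle} \le \delta^{-1} \int e^{\tau \langle y, G \rangle} d\nu(y)$. Consequently,
$\mathbb{E} \max_{z \in Z} \langle z, G \rangle \le q / \tau + \tau / 2$, which equals $\sqrt{2 q}$ for
$\tau = \sqrt{2 q}$. Apply \eqref{Wills} to $K = Z / (\sigma \sqrt{2 \pi})$. Since $V_1(K) \le 4 q / \rho$ and
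$D! / (D - j)! \ge (D / e)^j$, one obtains
\begin{equation} \label{WUpper}
  W \le \sum_{j = 0}^D \frac{(4 q / \rho)^j}{j!} \le \sum_{j = 0}^D \binom{D}{j} \Big( \frac{4 e q}{D \rho} \Big)^j
  \le \Big( 1 + \frac{11 q}{D \rho} \Big)^D.
\end{equation}

Suppose that the proposition is false. For $u \in \mathbb{R}^D$ put $A(u) = \{ \ell \mid \ell(u) \ge - \rho / 2 \}$,
and let $E = \{ u \mid \lambda(A(u)) \le 8 \delta \}$. For fixed $\ell$ and $z$, each of the inequalities
$\pm (\ell(z + \sigma G) - \ell(z)) \ge \rho / 2$ has probability at most $e^{-q} = \delta$. By our assumption,
$\mathbb{E} \lambda(A(z + \sigma G)) \le 2 \delta$ for all $z \in Z$. Markov's inequality yields
\begin{equation} \label{MostlyInE}
  \mathbb{P}\{ z + \sigma G \in E \} \ge 3/4 \quad \forall z \in Z.
\end{equation}

Put $k = \lfloor q / (2 p) \rfloor \ge 4$, and draw $\ell_1, \ldots, \ell_k$ independently from $\lambda$. Let $Y$ be
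the set on which all of them are nonnegative. By Jensen's inequality,
$$
  \mathbb{E} \, \nu(Y) = \int \lambda\{ \ell \mid \ell(y) \ge 0 \}^k \, d\nu(y) \ge e^{-k p} \ge e^{-q/2}
  \ge 2 \delta,
$$
so $\nu(Y) \ge \delta$ with probability at least $\delta$. Fix such a $k$-tuple, and let $z$ be the barycentre of $\nu$
conditioned on $Y$. Then $z \in Z$ and $\ell_i(z) \ge 0$ for all $i$. With probability at least
$1 - k \delta \ge 3/4$ over $G$, all $\ell_i$ belong to $A(z + \sigma G)$. Together with \eqref{MostlyInE} this gives
$$
  \int_E \varphi(u) \prod_{i = 1}^k \mathbf{1}\{ \ell_i \in A(u) \} \, du \ge \frac{1}{2}.
$$
The expectation of the left-hand side over all $k$-tuples is at most $(8 \delta)^k W$. Hence
$(8 \delta)^k W \ge \delta / 2$. Since $k \ge 4$, $q \ge 8$, and $k \ge 3 q / (8 p)$, it follows that
$$
  \ln W \ge k (q - \ln 8) - q - \ln 2 \ge \frac{k q}{3} \ge \frac{q^2}{8 p},
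$$
which contradicts \eqref{WUpper} and \eqref{ConditionOnQ}.
\end{proof}

\begin{proposition} \label{Prp_Net}
Let \eqref{ConditionOnQ} hold and $\delta = e^{-q}$. There is a set $F \subseteq Z_{\delta}(\nu)$ of at most
$C (R^2 e^q / \rho)^3$ points such that $\max_{z \in F} \ell(z) \ge - 2 \rho$ for every heavy function $\ell$.
\end{proposition}

\begin{proof}
Identify $\ell = a + \langle v, \cdot \rangle$ with $(a, v) \in \mathbb{R} \times \mathcal{X}$. A heavy function has
$a \ge -1$, and if $a > 1$, then it is positive on $B_1$. Thus, it suffices to treat the nonempty set $U_1$ of heavy
functions with $|a| \le 1$, which lies in the ball of radius $2$. Take the measures $\mu_U$ from
Proposition~\ref{Prp_Exhaustion} for the space $\mathbb{R} \times \mathcal{X}$ and $R = 2$.

As long as $U_i \ne \emptyset$, let $z_i$ be the point given by Proposition~\ref{Prp_DeepPoint} for
$\lambda = \mu_{U_i}$, and put $U_{i + 1} = \{ \ell \in U_i \mid \ell(z_i) < - 2 \rho \}$. The map
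$\ell \mapsto \ell(z_i) + 2 \rho$ is affine and $2$-Lipschitz. It is at least $\rho$ on a set of $\mu_{U_i}$-measure at
least $\delta$, and it is negative on $U_{i + 1}$. By Proposition~\ref{Prp_Exhaustion}, the process reaches the empty
set after at most $\lceil (56 e^q / \rho)^3 \rceil + 1$ steps. The points $z_i$ form the required set.
\end{proof}

\section{A method for verifying global optimality conditions}
\label{Sect_Method}

We now construct a method that competes with all samples of a given size at once. We treat the problem $(\mathcal{P})$
first and then add DC constraints.

\begin{theorem} \label{Thrm_Upper}
Let $0 < \varepsilon \le 1/2$ and $1/\varepsilon \le N \le \varepsilon^{-d}$. For every $Q$ there is a deterministic
method that makes at most $\exp(C \Phi)$ calls and collects a sample $S$ with the following property. For any sample
$S^{\circ}$ of $(g, h)$ with at most $N$ points, one of the points $x \in Q$ of the sample $S$ satisfies
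\begin{equation} \label{KeyInequality}
  f_{S^{\circ}}(x) \le L(S) + \varepsilon.
\end{equation}
\end{theorem}

\begin{proof}
\textit{Parameters.} Put
$$
  \rho = \varepsilon / 11, \quad p = \ln(2 N), \quad q = 10^5 \Phi, \quad \delta = e^{-q}, \quad
  \delta_1 = \rho \delta / 2.
$$
We check \eqref{ConditionOnQ} for $R = 3$ and $D = d + 1$, using only that $1 \le p \le 4 \ln N$. The inequality
$q \ge 8 p$ follows from \eqref{PhiBounds}. Let $d < \infty$ and $r = \ln N / (d \varepsilon^2)$. By \eqref{PhiBounds}
one has $11 R^2 q / (d \rho) \le 1089 \cdot 10^5 \, r$. Since $\ln(1 + a r) \le a \ln(1 + r)$ for $a \ge 1$, the
right-hand side of the second inequality in \eqref{ConditionOnQ} is at most
$$
  8 \cdot 4 \ln N \cdot 2 d \cdot 1089 \cdot 10^5 \ln(1 + r) = 69696 \cdot 10^5 \, \Phi^2 < q^2.
$$
For $d = \infty$ it equals $8712 \, p q / \varepsilon \le 34848 \, \Phi q < q^2$.

\textit{Description of the method.} The first call is made at the origin. After subtracting constants we may assume
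that $g(0) = h(0) = 0$. Every later answer is added to the current sample $S$. Then $-1 \le g_S \le 1$ and
$0 \le h_S^* \le 2$ on $B$, and $-2 \le L(S) \le 2$. For $\gamma \in \mathbb{R}$ let $\Omega_{\gamma}(S)$ be the set of
all $(x, s, w, t) \in Q \times [-1, 1] \times B \times [0, 2]$ such that
\begin{equation} \label{Scenarios}
  g_S(x) \le s, \qquad h_S^*(w) \le t, \qquad s + t - \langle w, x \rangle \le \gamma.
\end{equation}
This set lies in the ball of radius $3$ and shrinks as $S$ grows. By \eqref{Model}, its projection onto the first
coordinate is $\{ x \in Q \mid f_S(x) \le \gamma \}$.

The method processes the levels $\gamma \in \rho \mathbb{Z} \cap [-2, 3]$ one after another. At a given level it
repeats the following iteration while $U = \Omega_{\gamma}(S)$ is nonempty.
\begin{enumerate}
\item Take the measure $\mu = \mu_U$ from Proposition~\ref{Prp_Exhaustion} with the parameters $R = 3$, $\rho$, and
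$\delta_1$. Call the oracle at $x$ for every atom $(x, s, w, t)$ of $\mu$.

\item Let $\nu_1$ be the law of $(x, s)$ under $\mu$, and let $F_1 \subseteq Z_{\delta}(\nu_1)$ be the set from
Proposition~\ref{Prp_Net}. Call the oracle at $\bar{x}$ for every $(\bar{x}, \bar{s}) \in F_1$.

\item Let $\nu_2$ be the law of $(w, t)$ under $\mu$, and let $F_2 \subseteq Z_{\delta}(\nu_2)$ be the set from
Proposition~\ref{Prp_Net}. For every $(\bar{w}, \bar{t}) \in F_2$ minimize the $2$-Lipschitz convex function
$h - \langle \bar{w}, \cdot \rangle$ over $B$ to accuracy $\rho$. The projected subgradient method does this with
$O(\rho^{-2})$ calls \cite{NemirovskiYudin}.

\item Call the iteration \textit{productive} if, for the enlarged sample, $\mu\{ \ell(x) - s \ge \rho \} \ge \delta_1$
for some piece $\ell$ of $g_S$, or $\mu\{ \ell(w) - t \ge \rho \} \ge \delta_1$ for some piece $\ell$ of $h_S^*$. If
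the iteration is not productive, go to the next level.
\end{enumerate}

\textit{Number of calls.} After a productive iteration the affine function $\ell(x) - s$ or $\ell(w) - t$ from step~4
is nonpositive on the new set $\Omega_{\gamma}(S)$. By Proposition~\ref{Prp_Exhaustion}, there are
$O((\rho \delta_1)^{-3})$ iterations at each level. An iteration makes
$O((\rho \delta_1)^{-3} + e^{3 q} \rho^{-5})$ calls, and there are $O(1 / \rho)$ levels. The total is
$O(e^{6 q} \rho^{-13})$. This is at most $\exp(C \Phi)$, because $\Phi \ge \ln N \ge \ln(1 / \varepsilon) \ge \ln 2$.

\textit{Unproductive iterations.} Let $S^{\circ}$ be a sample with at most $N$ points. We claim that if an iteration
with the measure $\mu$ is not productive, then
\begin{equation} \label{NoHeavyPieces}
  \mu\{ \ell^{\circ}(x) - s \ge 5 \rho \} < \frac{1}{2 N}, \qquad
  \mu\{ \ell^{\circ}(w) - t \ge 5 \rho \} < \frac{1}{2 N}
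\end{equation}
for all pieces $\ell^{\circ}$ of $g_{S^{\circ}}$ and of $h^*_{S^{\circ}}$ respectively.

Suppose that the first inequality fails. Then $(x, s) \mapsto \ell^{\circ}(x) - s - 5 \rho$ is heavy for $\nu_1$, so
$\ell^{\circ}(\bar{x}) - \bar{s} \ge 3 \rho$ for some $(\bar{x}, \bar{s}) \in F_1$. Step~2 produces a piece $\ell$ with
$\ell(\bar{x}) = g(\bar{x}) \ge \ell^{\circ}(\bar{x})$. In particular, $\ell(\bar{x}) - \bar{s} \ge 2 \rho$. The point
$(\bar{x}, \bar{s})$ is the barycentre of a probability measure $\nu' \le \nu_1 / \delta$, and $\ell(x) - s \le 2$ on
the support of $\nu_1$. Therefore
$$
  2 \rho \le \int (\ell(x) - s) \, d\nu' \le \rho + 2 \nu'\{ \ell(x) - s \ge \rho \}
  \le \rho + \frac{2}{\delta} \, \mu\{ \ell(x) - s \ge \rho \},
$$
i.e. the iteration is productive. If the second inequality fails, then in the same way
$\ell^{\circ}(\bar{w}) - \bar{t} \ge 3 \rho$ for some $(\bar{w}, \bar{t}) \in F_2$. Step~3 produces a piece $\ell$ of
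$h_S^*$ with
$$
  \ell(\bar{w}) \ge \sup_{y \in B} \big( \langle \bar{w}, y \rangle - h(y) \big) - \rho
  \ge \ell^{\circ}(\bar{w}) - \rho \ge \bar{t} + 2 \rho.
$$
Since $\ell(w) - t \le 2$ on the support of $\nu_2$, the same computation shows that the iteration is productive. This
proves \eqref{NoHeavyPieces}.

\textit{End of the proof.} Let $S$ be the final sample, and take the level $\gamma$ with
$L(S) < \gamma \le L(S) + \rho$. The set $\Omega_{\gamma}(S)$ is nonempty, so the work at this level ended with an
unproductive iteration. Let $\mu$ be its measure. There are at most $2 N$ sets in \eqref{NoHeavyPieces}, and hence some
atom $(x, s, w, t)$ of $\mu$ belongs to none of them. For this atom $g_{S^{\circ}}(x) < s + 5 \rho$ and
$h^*_{S^{\circ}}(w) < t + 5 \rho$. By \eqref{Model} and \eqref{Scenarios},
$$
  f_{S^{\circ}}(x) < s + t - \langle w, x \rangle + 10 \rho \le \gamma + 10 \rho \le L(S) + \varepsilon.
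$$
The point $x$ lies in $Q$ and was added to the sample in step~1.
\end{proof}

\begin{corollary} \label{Crlr_Upper}
The method from Theorem~\ref{Thrm_Upper} has the following properties:
\begin{enumerate}
\item $L(S) \ge L_N - \varepsilon$; in particular, if some $N$ points prove that a given point $x_*$ is globally
optimal, then $S$ proves that $f(x_*) \le f_* + \varepsilon$;

\item if there is an $\varepsilon$-adequate sample with at most $N$ points, then the best feasible point $\hat{x}$ of
$S$ satisfies $L(S) \le f_* \le f(\hat{x}) \le L(S) + 2 \varepsilon$.
\end{enumerate}
\end{corollary}

\begin{proof}
The first claim follows from \eqref{KeyInequality}, since $L(S^{\circ}) \le f_{S^{\circ}}(x)$. Let $S^{\circ}$ be
$\varepsilon$-adequate. The point $x$ from \eqref{KeyInequality} satisfies $f_{S^{\circ}}(x) \le f_* + \varepsilon$,
and therefore $f(x) \le f_{S^{\circ}}(x) + \varepsilon \le L(S) + 2 \varepsilon$.
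\end{proof}

\begin{remark}
(i)~The bound $L(S) \le f_*$ is valid whether or not a short proof of optimality exists. If $L(S)$ turns out to be
poor, the method has shown that no $N$ points improve it by more than $\varepsilon$.

\noindent(ii)~The number $N$ need not be known. One can run the method for
$N = \varepsilon^{-1}, \varepsilon^{-2}, \varepsilon^{-4}, \ldots$, truncated at $\varepsilon^{-d}$, until the gap
between $L(S)$ and the best known value of $f$ is small enough. Squaring $N$ at most doubles $\Phi$, so only the
constant $C$ changes.
\end{remark}

Consider now the problem
$$
  \min_{x \in Q} f_0(x) \quad \text{subject to} \quad f_i(x) \le 0, \quad i \in \{ 1, \ldots, l \},
  \eqno{(\mathcal{P}_I)}
$$
where $f_i = g_i - h_i$, all pairs $(g_i, h_i)$ are admissible, and one call returns the answers for all of them. An
equality constraint is written as two inequalities. A sample $S$ generates the models $f_{i, S}$ and the lower bound
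$$
  L(S) = \inf\{ f_{0, S}(x) \mid x \in Q, \: f_{i, S}(x) \le 0, \: 1 \le i \le l \}
$$
on the optimal value $f_*$. The equality $L(S) = + \infty$ proves that the problem is infeasible.

\begin{theorem} \label{Thrm_Constraints}
Let $0 < \varepsilon \le 1/2$, $1/\varepsilon \le N \le \varepsilon^{-d}$, and $l \le N$. For every $Q$ there is a
deterministic method that makes at most $\exp(C \Phi)$ calls and collects a sample $S$ with the following property.
Either $L(S) = + \infty$, or for any sample $S^{\circ}$ with at most $N$ points one of the points $x \in Q$ of $S$
satisfies
$$
  f_{0, S^{\circ}}(x) \le L(S) + \varepsilon, \qquad f_{i, S^{\circ}}(x) \le \varepsilon, \quad 1 \le i \le l.
$$
\end{theorem}

\begin{proof}
Subtract constants so that all $g_i$ and $h_i$ vanish at the origin. The constraints take the form
$f_i(x) \le \gamma_i$ with known $\gamma_i$. For a level $\gamma$ put $\gamma_0 = \gamma$. Let $\Omega_{\gamma}(S)$
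consist of all tuples $(x, (s_i, w_i, t_i)_{i = 0}^l)$ such that, for every $i$, the point $(x, s_i, w_i, t_i)$ belongs
to the set defined by \eqref{Scenarios} for the pair $(g_i, h_i)$ and the level $\gamma_i$. Its projection onto the
first coordinate is the set of those $x \in Q$ for which $f_{i, S}(x) \le \gamma_i$ for all $i$.

Run the method from the proof of Theorem~\ref{Thrm_Upper} with three changes. In step~1 take $R = 3 \sqrt{l + 1}$.
Perform steps~2 and 3 for every $i$, with $p = \ln(2 (l + 1) N) \le 4 \ln N$. Call an iteration productive if the test
of step~4 succeeds for some $i$. These changes multiply the bound on the number of calls by $O((l + 1)^6)$, which is
absorbed by the constant $C$.

After an unproductive iteration, inequalities \eqref{NoHeavyPieces} hold for every $i$ with $1 / (2 (l + 1) N)$ on the
right-hand side. Hence some atom of $\mu$ satisfies $f_{i, S^{\circ}}(x) < \gamma_i + 10 \rho$ for all $i$
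simultaneously. If $L(S)$ is finite, then it lies in $[-2, 2]$, and it remains to take the level $\gamma$ with
$L(S) < \gamma \le L(S) + \rho$.
\end{proof}

In particular, let the problem be feasible, and let the models generated by some $N$ points be accurate to within
$\varepsilon$ at all $x \in Q$ with $f_{0, S^{\circ}}(x) \le f_* + \varepsilon$ and
$f_{i, S^{\circ}}(x) \le \varepsilon$, $1 \le i \le l$. Then the method finds a point that violates the constraints by
at most $2 \varepsilon$ and has objective value at most $L(S) + 2 \varepsilon$. No constraint qualification or exact
penalty parameter is involved.

\section{A matching lower bound}
\label{Sect_LowerBound}

The aim of this section is to show that the exponent $\Phi$ cannot be improved. The difficult instances are concave
minimization problems over a convex set, and they admit a small sample whose model is exact on the whole feasible set.
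This sample consists of random points and points on segments between them. The points are hidden behind a trimmed
region of their distribution, and the trimmed region itself contains no small set that could replace them.

Let $m \ge 1$ and $n \ge 400$ be integers, and let $0 < \eta \le 10^{-9}$. Let $\mathcal{E}$ be the space of block
diagonal matrices with $m$ symmetric blocks of order $n$, with the inner product $\langle X, Y \rangle = \tr(X Y)$. Its
dimension is less than $m n^2$. Let $\xi = (\xi_1, \ldots, \xi_m) \in \mathbb{R}^{m n}$, where the $\xi_j$ are
independent and uniformly distributed on the unit sphere of $\mathbb{R}^n$. Denote by $\nu$ the law of the unit vector
$$
  m^{-1/2} \diag(\xi_1 \xi_1^T, \ldots, \xi_m \xi_m^T) \in \mathcal{E},
$$
and put
$$
  \theta = \eta^2 / n, \qquad \delta = \eta^{m n / 10}, \qquad K = Z_{\delta}(\nu).
$$
The next proposition says that a point of the support of $\nu$ is nearly orthogonal to a much larger part of $\nu$ than
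any point of $K$ is.

\begin{proposition} \label{Prp_Gap}
The following statements hold true:
\begin{enumerate}
\item $\nu\{ Y \mid \langle X, Y \rangle \le \theta \} \ge \eta^{2 m}$ for every $X$ in the support of $\nu$;
\label{Stat_Support}

\item $\nu\{ X \mid \langle X, V \rangle \le 4 \theta \} \le \delta$ for every $V \in K$.
\label{Stat_Trimmed}
\end{enumerate}
\end{proposition}

\begin{proof}
\ref{Stat_Support}. If $X$ corresponds to the unit vectors $\zeta_j$, then
$\langle X, Y \rangle = m^{-1} \sum_j \langle \zeta_j, \xi_j \rangle^2$. The terms are independent and distributed as
$G_1^2 / |G|^2$ for a standard Gaussian $G \in \mathbb{R}^n$. The independent events $|G_1| \le \eta / 2$ and
$G_2^2 + \ldots + G_n^2 \ge n / 4$ have probabilities at least $\eta / 3$ and $1/2$. Thus, each term is at most
$\theta$ with probability at least $\eta / 6 \ge \eta^2$.

\ref{Stat_Trimmed}. We first show that for every block diagonal orthogonal projector $P$ in $\mathbb{R}^{m n}$ with
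$\rank P \ge m n / 2$ one has
\begin{equation} \label{SmallBall}
  \mathbb{P}\{ |P \xi|^2 \le 4 \eta m \} < \delta / 2.
\end{equation}
Write a standard Gaussian vector in $\mathbb{R}^{m n}$ as $G = (r_1 \xi_1, \ldots, r_m \xi_m)$, where the radii $r_j$
are independent of each other and of $\xi$. With probability at least $2^{-m}$ all $r_j^2$ are at most $2 n$, and then
$|P G|^2 \le 2 n |P \xi|^2$. Therefore the probability in \eqref{SmallBall} does not exceed
\begin{align*}
  2^m \, \mathbb{P}\{ |P G|^2 \le 8 \eta m n \} &\le 2^m e^{m n} \, \mathbb{E} e^{- |P G|^2 / (8 \eta)}
  = 2^m e^{m n} \Big( 1 + \frac{1}{4 \eta} \Big)^{- \rank P / 2} \\
  &\le \big( 2 e (4 \eta)^{1/4} \big)^{m n},
\end{align*}
which is less than $\delta / 2$ for $\eta \le 10^{-9}$.

Let $V$ be the barycentre of a probability measure $\nu' \le \nu / \delta$. The matrix $\Sigma = \sqrt{m} \, V$ is
block diagonal and positive semidefinite. Let $P$ be its spectral projector for the eigenvalues not exceeding
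$\eta / n$. The projector $P$ is block diagonal, so the mean of $|P \xi|^2$ under $\nu'$ equals
$\tr(P \Sigma) \le \eta m$. By Markov's inequality, $|P \xi|^2 \le 2 \eta m$ on a set of $\nu'$-measure at least $1/2$,
and hence of $\nu$-measure at least $\delta / 2$. By \eqref{SmallBall}, $\rank P < m n / 2$. On the other hand, if $X$
corresponds to $\xi$, then
$$
  \langle X, V \rangle = \frac{1}{m} \, \xi^T \Sigma \xi \ge \frac{\eta}{m n} \, |(\mathrm{Id} - P) \xi|^2.
$$
Thus, $\langle X, V \rangle \le 4 \theta$ implies $|(\mathrm{Id} - P) \xi|^2 \le 4 \eta m$, and it remains to apply
\eqref{SmallBall} to $\mathrm{Id} - P$.
\end{proof}

We shall use two classical results on a Borel probability measure in $\mathbb{R}^D$. By the centrepoint theorem
\cite{Rado}, there is a point such that every closed half-space containing it has measure at least $1 / (D + 1)$. By
the $\varepsilon$-net theorem \cite{HausslerWelzl,Blumer}, for $0 < \beta \le 1/2$ a set of at least
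$C (D + 1) \beta^{-1} \ln(1 / \beta)$ independent random points meets all closed half-spaces of measure at least
$\beta$ with probability at least $9/10$.

In the rest of this section methods may be randomized, and they finish by naming a point $\hat{x} \in Q$. The oracle
returns the subgradients of least norm.

\begin{proposition} \label{Prp_HardInstance}
There are absolute constants $n_0 \ge 400$ and $C_2$ such that the following holds for $n \ge n_0$ and $m n^2 \le d$.
There is a compact convex set $Q \subset B$ such that for any method making at most $\eta^{- m n / 20}$ calls one can
find an admissible pair with $g = 0$ for which:
\begin{enumerate}
\item $f_{S^{\circ}} = f$ on $Q$ for some sample $S^{\circ}$ with at most $C_2 (m n^2)^6 \eta^{-8 m}$ points;

\item with probability at least $2/3$ one has both $L(S) \le f_* - \theta$ and $f(\hat{x}) \ge f_* + \theta$, where $S$
is the sample collected by the method.
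\end{enumerate}
\end{proposition}

\begin{proof}
Identify $\mathcal{E}$ with a subspace of $\mathcal{H}$. Put $\beta = \eta^{2 m} / (m n^2)$ and
$M = \lceil C_1 m n^2 \beta^{-2} \rceil$, where $C_1 \ge 1$ is so large that the $\varepsilon$-net theorem applies to
$M$ points in $\mathcal{E}$. Then $M \le 2 C_1 (m n^2)^3 \eta^{-4 m}$. Since $\eta^{n / 20 - 4} \le 2^{-n}$, one has
$M \sqrt{\delta} \le 2 C_1 (m n)^6 2^{- m n}$. Choose the integer $n_0$ so that
\begin{equation} \label{FewPoints}
  M \sqrt{\delta} \le 1 / 20
\end{equation}
for $n \ge n_0$. In particular, $\delta \le \beta$.

\textit{The feasible set.} Let $Q$ be the set of all $u \in \mathcal{E}$ such that every closed half-space of
$\mathcal{E}$ containing $u$ has $\nu$-measure at least $\beta$. A closed half-space of measure less than $\beta$ lies
in the interior of another such half-space. Hence $Q$ is an intersection of closed half-spaces. Observe that
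\begin{equation} \label{OutsideK}
  \nu(H) < \delta \quad \text{for every open or closed half-space $H$ disjoint from $K$},
\end{equation}
since otherwise the barycentre of $\nu$ conditioned on $H$ would lie in $K \cap H$. By the separation theorem,
$Q \subseteq K \subseteq B$.

Let $X$ belong to the support of $\nu$, and let $u_X$ be a centrepoint of $\nu$ conditioned on
$\{ \langle X, \cdot \rangle \le \theta \}$. By part~\ref{Stat_Support} of Proposition~\ref{Prp_Gap},
\begin{equation} \label{Centrepoint}
  u_X \in Q, \qquad \langle X, u_X \rangle \le \theta.
\end{equation}
The inequality holds because the half-space $\{ \langle X, \cdot \rangle \ge \langle X, u_X \rangle \}$ must have
positive conditional measure.

\textit{The objective function.} Draw $X, Y_1, \ldots, Y_M$ independently from $\nu$, and put $g = 0$,
$$
  \Pi = \co\{ Y_1, \ldots, Y_M \}, \qquad
  h(u) = \max\big\{ \dist(u, \co(K \cup \Pi)), \: 2 \theta - \langle X, u \rangle \big\}.
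$$
This pair is admissible. With probability at least $9/10$ the points $Y_i$ meet all closed half-spaces of measure at
least $\beta$, and then $Q \subseteq \Pi$ by the separation theorem.

Suppose that $Q \subseteq \Pi$. On $\Pi$ one has $h(u) = \max\{ 0, 2 \theta - \langle X, u \rangle \}$. The hyperplane
$\langle X, u \rangle = 2 \theta$ divides $\Pi$ into at most two polytopes, on each of which $h$ is affine. Each of
their vertices is one of the $Y_i$ or is the point at which a segment $[Y_i, Y_j]$ crosses the hyperplane. Let
$S^{\circ}$ be a sample at these at most $M^2$ vertices. By Proposition~\ref{Prp_Model}, the convex function
$h_{S^{\circ}}$ is at least $h$ and equals $h$ at the vertices. Hence $h_{S^{\circ}} = h$ on $\Pi$, which gives the
first claim. Furthermore, $\langle X, \cdot \rangle \ge 0$ on $\Pi$, so \eqref{Centrepoint} implies
\begin{equation} \label{OptimalValue}
  - 2 \theta \le f_* \le - \theta.
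\end{equation}

\textit{The answers of the oracle.} Fix the internal randomness of the method, and run it on the pair $(0, h_0)$, where
$h_0 = \dist(\cdot, K)$. Let $u_1, \ldots, u_k$ be the points of the calls, $k \le \delta^{-1/2}$, and let
$u_{k + 1} = \hat{x}$. Denote by $V_j$ the projection of $u_j$ onto $K$. None of these points depends on $X$ or the
$Y_i$. By \eqref{OutsideK}, part~\ref{Stat_Trimmed} of Proposition~\ref{Prp_Gap}, and \eqref{FewPoints}, the
inequalities
\begin{equation} \label{Hidden}
  \langle Y_i - V_j, u_j - V_j \rangle \le 0, \qquad \langle X, V_j \rangle > 4 \theta
  \qquad \forall i \le M, \: j \le k + 1
\end{equation}
fail with probability at most $(k + 1)(M + 1) \delta \le 4 M \sqrt{\delta} \le 1/5$.

Let \eqref{Hidden} hold. Then $V_j$ is also the projection of $u_j$ onto $\co(K \cup \Pi)$, and
\begin{equation} \label{AffineBelow}
  4 \theta - \langle X, u_j \rangle < \| u_j - V_j \| = h_0(u_j).
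\end{equation}
Consequently, $h(u_j) = h_0(u_j)$. If $u_j \in K$, then both functions attain their minimum at $u_j$, and the oracle
returns the zero subgradient. Otherwise both are differentiable at $u_j$ with the gradient
$(u_j - V_j) / \| u_j - V_j \|$. By induction on $j$, the runs of the method on $(0, h)$ and on $(0, h_0)$ coincide.

Since $\hat{x} \in Q \subseteq K$, one has $f(\hat{x}) = 0$. Next, \eqref{AffineBelow} means that
$h_S^*(-X) < - 4 \theta$. Thus, $h_S(u) \ge 4 \theta - \langle X, u \rangle$ for all $u$, and
$L(S) \le f_S(u_X) \le - 3 \theta$. If $Q \subseteq \Pi$, then \eqref{OptimalValue} gives both inequalities of the
second claim.

Conditionally on $Q \subseteq \Pi$, inequalities \eqref{Hidden} fail with probability at most $2/9$. By Fubini's
theorem, there is a choice of $X, Y_1, \ldots, Y_M$ with $Q \subseteq \Pi$ for which they hold with probability at
least $2/3$ over the randomness of the method.
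\end{proof}

It remains to choose the parameters of this construction.

\begin{theorem} \label{Thrm_Lower}
There are positive absolute constants $c$, $C_0$, and $\varepsilon_0$ with the following property. Let
$0 < \varepsilon \le \varepsilon_0$ and $\varepsilon^{-C_0} \le N \le \varepsilon^{-d}$. Then there is a compact convex
set $Q \subset B$ such that for any randomized method making at most $\exp(c \Phi)$ calls one can find an admissible
pair with $g = 0$ for which:
\begin{enumerate}
\item $f_{S^{\circ}} = f$ on $Q$ for some sample $S^{\circ}$ with at most $N$ points;

\item with probability at least $2/3$ one has both $L(S) < f_* - 2 \varepsilon$ and
$f(\hat{x}) > f_* + 2 \varepsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\kappa = n_0^{-2}$. Fix $A \ge 10^{72}$ such that $r^{1/4} \sqrt{\kappa / (2 \ln r)} > 2$ for all $r \ge A$, and
let $\varepsilon_0 = (2 A)^{-1/2}$. The constant $C_0 \ge 3 / \kappa$ is chosen below. Define
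$$
  p = \ln N, \qquad d_1 = \min\Big\{ d, \Big\lfloor \frac{p}{A \varepsilon^2} \Big\rfloor \Big\}, \qquad
  r = \frac{p}{d_1 \varepsilon^2} \ge A, \qquad \Lambda = \ln r.
$$
If $d_1 < d$, then $d_1 \ge p / (2 A \varepsilon^2) \ge p$. Hence $p \le d_1 \ln(1 / \varepsilon)$ in all cases. We
claim that
\begin{equation} \label{ParameterBounds}
  \Lambda \le \kappa p, \qquad p \le d_1 \Lambda, \qquad \Phi^2 \le 2 A p d_1 \Lambda.
\end{equation}
Indeed, $r \le \varepsilon^{-2} \ln(1 / \varepsilon) \le \varepsilon^{-3}$, so $\Lambda \le 3 p / C_0 \le \kappa p$.
The second inequality is clear if $p \le d_1$. Otherwise $r \ge \varepsilon^{-2}$, and it follows from
$\Lambda \ge \ln(1 / \varepsilon)$. The third one follows from $\ln(1 + r) \le 2 \Lambda$ if $d_1 = d$, and from
$\Phi^2 \le p^2 / \varepsilon^2 \le 2 A p d_1$ if $d_1 < d$.

Now take
$$
  m = \lfloor \kappa p / \Lambda \rfloor, \qquad n = \big\lfloor \sqrt{d_1 / m} \big\rfloor, \qquad \eta = r^{-1/8}.
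$$
By \eqref{ParameterBounds}, $m \ge 1$, $m \ge \kappa p / (2 \Lambda)$, and $d_1 / m \ge 1 / \kappa$. Thus, $n \ge n_0$,
$m n^2 \le d_1 \le d$, and $\eta \le 10^{-9}$, so Proposition~\ref{Prp_HardInstance} applies. The error in this
proposition is
$$
  \theta = \frac{\eta^2}{n} \ge r^{-1/4} \sqrt{\frac{\kappa p}{2 \Lambda d_1}}
  = \varepsilon \, r^{1/4} \sqrt{\frac{\kappa}{2 \Lambda}} > 2 \varepsilon.
$$
The number of points of $S^{\circ}$ is at most
$$
  C_2 d_1^6 e^{m \Lambda} \le C_2 p^6 \varepsilon^{-12} e^{\kappa p} \le C_2 p^6 e^{(\kappa + 12 / C_0) p}.
$$
Since $p \ge C_0$, this does not exceed $e^p = N$ if $C_0$ is a sufficiently large absolute constant. Finally,
$m n \ge \sqrt{m d_1} / 2$, and the logarithm of the permitted number of calls is
$$
  \frac{m n \Lambda}{160} \ge \frac{\Lambda \sqrt{m d_1}}{320}
  \ge \frac{1}{320} \sqrt{\frac{\kappa p d_1 \Lambda}{2}} \ge \frac{1}{640} \sqrt{\frac{\kappa}{A}} \; \Phi,
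$$
which completes the proof.
\end{proof}

For the instances in Theorem~\ref{Thrm_Lower} one has $L_N = f_*$, and the sample $S^{\circ}$ is
$\varepsilon$-adequate. Combining this theorem with Corollary~\ref{Crlr_Upper} gives our main result.

\begin{theorem} \label{Thrm_Main}
Let $1 \le d \le \infty$, $0 < \varepsilon \le \varepsilon_0$, and $\varepsilon^{-C_0} \le N \le \varepsilon^{-d}$.
Then
$$
  \exp\big( c \, \Phi(d, \varepsilon, N) \big) \le T(d, \varepsilon, N) \le
  \exp\big( C \, \Phi(d, \varepsilon, N) \big).
$$
The same bounds hold for the worst-case number of calls needed to find a point $\hat{x} \in Q$ with
$f(\hat{x}) \le f_* + 2 \varepsilon$ in problems that have an $\varepsilon$-adequate sample with at most $N$ points.
Both statements remain valid for randomized methods that are required to succeed with probability $1/2$.
\end{theorem}

\begin{remark}
Within the range of Theorem~\ref{Thrm_Main}, three cases are worth writing out.

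\noindent(i)~If $d \ge \varepsilon^{-2} \ln N$, and in particular if $d = \infty$, then
$T = N^{\Theta(1 / \varepsilon)}$. At a fixed accuracy the overhead is polynomial and does not depend on the dimension,
although some problems have no finite proof of optimality at all (Example~\ref{Example_WorstCase}).

\noindent(ii)~If $\varepsilon \le 1 / d$, then
$\varepsilon^{-1} \le \ln N / (d \varepsilon^2) \le \varepsilon^{-3}$, and
$\ln T \asymp \sqrt{\ln N \cdot \ln(\varepsilon^{-d})}$. For instance, for $\varepsilon = 1 / d$ and $N = d^{C_0}$ one
has $T = d^{\Theta(\sqrt{d})}$, whereas the grid has $d^{\Theta(d)}$ points.

\noindent(iii)~If $d \ge C_0$ is fixed and $N = \varepsilon^{-C_0} \to \infty$, then $T = N^{\Theta(\sqrt{d})}$.
Consequently, in a large fixed dimension no rule for choosing cuts or for branching that relies only on the oracle can
always stay within a polylogarithmic factor of the best sample.
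\end{remark}

\section{Conclusions}

We determined, up to a constant factor in the exponent, how many oracle calls are needed to build an approximation of a
global codifferential that proves, up to $\varepsilon$, as much as the best approximation with $N$ sampling points. The
optimal method is deterministic, works in any Hilbert space, and handles DC constraints, while the lower bound holds
already for concave minimization and randomized methods. Two questions remain. Our estimates match only for
$N \ge \varepsilon^{-C_0}$, and we have not determined the complexity when $N$ is much smaller than $1 / \varepsilon$.
We also place no bound on the arithmetic cost of the method. Checking a given sample is itself a nonconvex problem, and
it would be useful to identify classes of DC problems for which the steps of the method can be carried out efficiently.

\end{document}
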